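\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fg}{\mathfrak{g}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\pr}{pr}

\title{Path Signatures on Manifolds:\\ The Optimal Number of One-Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signature of a path on a manifold depends on a choice of $1$-forms. Chen's injectivity theorem requires these forms to span every cotangent space, which on an $n$-manifold can take $2n-1$ of them. We prove that every smooth $n$-manifold, parallelizable or not, carries $n$ smooth $1$-forms whose signature determines each finite-length path with a given initial point up to tree-like equivalence. Fewer forms never suffice. We also show that the least number is $n+1$ if the manifold is compact and the forms must be exact, and that it is $2n$ if the signature must also determine the initial point of every path that is not tree-like. For injective piecewise geodesic paths with $T$ edges, two generic forms suffice, at a truncation level that is logarithmic in $nT$ and, for $n\geq2$, optimal up to an additive constant. As an application, we obtain a universal and characteristic signature kernel with $n$ channels for based finite-length paths on any $n$-manifold.
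\end{abstract}

\section{Introduction}

The \emph{path signature} describes a time series by its iterated integrals. For a path in $\R^N$, one integrates the coordinate differentials, and the resulting features determine the path up to translation and retracing. Many time series take values in a manifold instead. When that manifold is a Lie group, \citet{LG} integrate a basis of left-invariant $1$-forms, and obtain a universal and characteristic feature map with one channel for each dimension of the group. However, common state spaces have no global basis of $1$-forms.

\begin{itemize}
\item A direction in space, or a position on the globe, is a point of the \emph{sphere} $S^2$, on which every $1$-form has a zero.
\item An unoriented axis, such as a leading principal component, is a point of a \emph{projective space} $\R P^n$. When $n$ is a power of two, at least $2n-1$ forms are needed to span all of its cotangent spaces, by the Stiefel--Whitney class computation in \citet[Section 4]{MS}.
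\end{itemize}

Lee and Ghrist close their paper by asking for a signature kernel on manifolds. They identify the choice of $1$-forms as a difficulty, and suggest starting with parallelizable manifolds. The number of forms matters, since $N$ forms produce $N^m$ features at level $m$. In this paper, we determine how many forms an injective signature needs. The answer does not depend on the topology of the manifold.

\subsection{Contributions}

Let $M$ be a smooth manifold of dimension $n\geq1$, and let $PM$ be the set of Lipschitz paths $\gamma:[0,1]\to M$. Up to parametrization, these are all continuous paths of finite length. We write a list of $N$ smooth $1$-forms as a single form $\omega\in\Omega^1(M;\R^N)$. The \emph{development} of $\gamma$ is the Euclidean path $t\mapsto\int_0^t\omega(\gamma'_s)\,ds$, and the \emph{signature} of $\gamma$ is the usual signature of its development,
\[
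S_\omega(\gamma)=1+\sum_{m\geq1}\int_{0<t_1<\dots<t_m<1}\omega(\gamma'_{t_1})\otimes\dots\otimes\omega(\gamma'_{t_m})\,dt_1\cdots dt_m .
\]

\begin{definition}
A path $\gamma$ is \emph{tree-like} if $\gamma=\psi\circ\tau$, where $\tau$ is a continuous loop in a real tree and $\psi$ is continuous. Two paths are \emph{tree-like equivalent}, written $\alpha\sim\beta$, if $\alpha_0=\beta_0$ and $\alpha^{-1}*\beta$ is tree-like. The form $\omega$ is
\begin{enumerate}
\item \emph{faithful} if $S_\omega(\alpha)=S_\omega(\beta)$ and $\alpha_0=\beta_0$ imply $\alpha\sim\beta$;
\item \emph{locating} if $S_\omega(\alpha)=S_\omega(\beta)$ implies that $\alpha\sim\beta$ or that both paths are tree-like.
\end{enumerate}
\end{definition}

Our main result is that every manifold needs exactly as many forms as a Lie group of the same dimension.

\begin{theorem}\label{thm:main}
Every smooth $n$-manifold $M$ admits a faithful form $\omega\in\Omega^1(M;\R^n)$. No form with fewer than $n$ components is faithful.
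\end{theorem}

Unless $M$ is parallelizable, such a form must drop rank. The differential equation that recovers a path from its development is then singular, and a path may enter the singular set and leave by a different route while its development merely retraces itself. The main work is to build forms for which no path of finite length can do this.

In applications, one often applies a map $f:M\to\R^N$ and computes the Euclidean signature of $f\circ\gamma$. This is the case $\omega=df$. One may also want the features to see the initial point. Both variants have sharp answers.

\begin{theorem}\label{thm:variants}
Let $M$ be a smooth $n$-manifold.
\begin{enumerate}
\item[(a)] There is a smooth map $f:M\to\R^{n+1}$ such that $df$ is faithful. If $M$ is compact, there is no such map to $\R^n$.
\item[(b)] For a generic smooth map $f:M\to\R^{2n}$, the form $df$ is locating. No form with fewer than $2n$ components, exact or not, is locating.
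\end{enumerate}
\end{theorem}

The forms in Theorems~\ref{thm:main} and~\ref{thm:variants}(a) are specially constructed, and we claim no quantitative stability for them. For discrete time series, generic forms work, and two are enough. Give $M$ an affine connection, and call a concatenation of $T$ nonconstant geodesic segments a \emph{polygon with $T$ edges}. This includes Riemannian geodesic interpolation and the exponential interpolation on Lie groups used by \citet{LG}. Let $d_{N,m}$ be the dimension of the free $m$-step nilpotent Lie algebra on $N$ generators.

\begin{theorem}\label{thm:series}
Let $M$ be an $n$-manifold with an affine connection, and let $N\geq2$. A generic $\omega\in\Omega^1(M;\R^N)$ has the following properties.
\begin{enumerate}
\item[(a)] For all $T$ and $m$ with $d_{N,m}>2n(T+1)$, any two injective polygons with at most $T$ edges whose signatures agree up to level $m$ differ by an increasing reparametrization.
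\item[(b)] Any two polygons with the same initial point and the same full signature are tree-like equivalent.
\end{enumerate}
If $n\geq2$ and $d_{N,m}<n(T+1)$, then the conclusion of (a) fails for every $\omega$.
\end{theorem}

Witt's formula gives $d_{N,m}\sim N^{m+1}/((N-1)m)$. For fixed $N$ and $n\geq2$, the optimal level in (a) is therefore $\log_N(nT)+\log_N\log(nT)+O(1)$. For example, $d_{2,12}=747$, so two generic forms at level $12$ distinguish all injective polygons with $100$ edges in $SO(3)$.

Finally, a faithful form gives a universal and characteristic kernel on based paths. Theorem~\ref{thm:main} thus extends the kernel theorem of \citet{LG} to all manifolds with no additional channels (Corollary~\ref{cor:kernel}).

\subsection{Previous and related work}

\citet{Chen} proved injectivity of the signature on irreducible piecewise regular based paths, for forms that span every cotangent space. \citet{HL} extended the Euclidean theorem to paths of finite length, and \citet{BGLY} extended it to weakly geometric rough paths. New proofs in the finite-length case were recently given by \citet{STT} and \citet{Schell}. Iterated integrals of general $1$-forms were used by \citet{LQ} to reconstruct Brownian paths. \citet{GNW} study the signature of a fixed vector-valued form on a manifold, chiefly the differential of an embedding. We know of no earlier result that lowers the number of forms below what Chen's spanning condition requires.

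Signature kernels were introduced by \citet{KO}, and the normalization that makes them universal and characteristic is due to \citet{CO}. Recovery of piecewise linear paths from finitely many levels, using the coordinate forms, is studied by \citet{AFS} and \citet{PSS}. Theorem~\ref{thm:series} varies the forms instead, in the spirit of the embedding theorem of \citet{Takens}.

Our proofs borrow several classical devices. Lemma~\ref{lem:crumple} pushes a set towards the faces of a grid, as in \citet{FF}; surfaces containing no rectifiable curves are themselves well known \citep{Bishop}. The change of variables in Lemma~\ref{lem:probe} is that of \citet{Doss} and \citet{Sussmann}. Lemma~\ref{lem:almost} uses cancellation of the measure of increments, a point of view developed in depth by \citet{Schell}. Lemma~\ref{lem:nonsingular} is a version of the genericity of nonsingular controls \citep{Sontag}, proved by the infinite codimension argument of \citet{Tougeron}.

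\medskip

Section~\ref{sec:paths} collects the facts we need about paths and trees. We prove Theorem~\ref{thm:main} in Section~\ref{sec:main}, Theorem~\ref{thm:variants} in Section~\ref{sec:variants}, and Theorem~\ref{thm:series} in Section~\ref{sec:series}. Section~\ref{sec:kernel} treats the kernel.

\subsection{Notation}

Manifolds are nonempty, second countable and without boundary, and may be disconnected. We fix a proper embedding of each manifold in a Euclidean space, and use it to measure distances $|x-y|$ and lengths $\ell(\gamma)$. Time is written as a subscript, concatenation as $*$, and reversal as $\gamma^{-1}$. Paths in manifolds are Lipschitz unless we only call them continuous, and subpaths are implicitly reparametrized by $[0,1]$. A property is \emph{generic} if it holds on a residual set for the topology of $C^\infty$ convergence on compact sets. We reserve the following symbols:
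\begin{itemize}
\item $n$ is the dimension of $M$, and $N$ is the number of forms;
\item $m$ is a truncation level, and $S^m_\omega$ is the signature truncated at that level;
\item $T$ is the number of edges of a polygon.
\end{itemize}

\section{Manifolds, paths, and trees}\label{sec:paths}

In this section, we recall the Euclidean uniqueness theorem and reduce faithfulness to a statement about endpoints.

\subsection{A review of real trees}

Two points $x,y$ of a real tree $\cT$ are joined by a unique arc $[x,y]$, and every connected set containing both points contains this arc. Given a root $o$ and a point $v\neq o$, let
\[
\cT_v=\{z\in\cT: v\in[o,z]\}.
\]
This set is closed and $\cT_v\setminus\{v\}$ is open, so a continuous path can enter or leave $\cT_v$ only through $v$. Two sets $\cT_v$ and $\cT_{\tilde v}$ are disjoint unless one of $v,\tilde v$ lies on the arc from $o$ to the other.

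Let $E\subset\cT$ be closed and connected, and let $\tau$ be a continuous path with both endpoints in $E$. The components $(s,t)$ of the complement of $\tau^{-1}(E)$ are the \emph{excursions from $E$}. Each satisfies $\tau_s=\tau_t$, because the arc $[\tau_s,\tau_t]$ lies in $E\cap\tau([s,t])=\{\tau_s,\tau_t\}$. Suppose a Lipschitz path $\gamma$ also satisfies $\gamma_s=\gamma_t$ for every excursion. We may then \emph{freeze} $\gamma$ by making it constant on each excursion. The frozen path is Lipschitz and has the same endpoints. Almost everywhere, its derivative is $\gamma'$ on $\tau^{-1}(E)$ and zero elsewhere.

\subsection{Null paths}

We use three standard properties of signatures \citep{FV}. They satisfy Chen's identity $S_\omega(\alpha*\beta)=S_\omega(\alpha)\otimes S_\omega(\beta)$, with reversal giving the inverse. They satisfy the shuffle identity. Finally, each level is continuous under uniform convergence of paths of bounded length.

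\begin{theorem}[\citealp{HL,BGLY}]\label{thm:HL}
A Lipschitz path in $\R^N$ has signature $1$ if and only if it is tree-like. Each tree-like equivalence class contains a unique shortest path of constant speed, and its image lies in the image of every member of the class.
\end{theorem}

Applied in the ambient Euclidean space, this shows that $\sim$ is an equivalence relation on $PM$. In a factorization $\psi\circ\tau$, we always take $\tau$ to be surjective. Call a path \emph{null} if $S_\omega(\gamma)=1$.

\begin{lemma}\label{lem:null}
Let $\omega\in\Omega^1(M;\R^N)$.
\begin{enumerate}
\item[(a)] Every tree-like path is null.
\item[(b)] The form $\omega$ is faithful if and only if every null path is a loop.
\item[(c)] If $\omega$ is faithful, then it has rank $n$ on a dense set. In particular $N\geq n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Extend $\omega$ to the ambient space, and approximate it uniformly near the path by polynomial forms. By the shuffle identity, the iterated integrals of polynomial forms are linear combinations of Euclidean signature terms of positive level. These vanish by Theorem~\ref{thm:HL}.

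(b) If $\omega$ is faithful, a null path is equivalent to a constant path, so it is a loop. Conversely, suppose all null paths are loops. Let $\gamma$ be null, and factor its development as $\psi\circ\tau$. If $\tau_s=\tau_t$, then $\gamma|_{[s,t]}$ is null, so $\gamma_s=\gamma_t$. Since $\tau$ is a quotient map, $\gamma$ factors continuously through $\tau$ and is tree-like. Now apply this to $\alpha^{-1}*\beta$.

(c) Otherwise $\omega$ has constant rank less than $n$ on some open set. A short integral curve of a nonvanishing local section of its kernel is null and is not a loop.
\end{proof}

\section{Faithful signatures with $n$ forms}\label{sec:main}

In this section, we prove Theorem~\ref{thm:main} by induction on the dimension. The first form records a height function. Between critical heights, $M$ is the product of an interval with an $(n-1)$-manifold, and the induction hypothesis supplies the remaining forms. All of the forms vanish on the critical levels.

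Two problems remain. A path could travel unseen inside a critical level, and we prevent this by crumpling these levels. A path could also approach a critical level by one route and leave by another with the same development. We prevent this by making the product structure oscillate near the critical levels, so that the development reveals where a path crosses.

\subsection{Negligible level sets}

\begin{definition}
A Borel set $K\subset M$ is \emph{negligible} if every $\gamma\in PM$ satisfies $\gamma'_t=0$ for almost every $t\in\gamma^{-1}(K)$.
\end{definition}

These are the purely $1$-unrectifiable Borel sets. They are preserved by countable unions and by diffeomorphisms, and a Lipschitz path contained in a negligible set is constant.

\begin{lemma}\label{lem:crumple}
Let $h_0:M\to\R$ be smooth and proper, and let $C\subset\R$ be closed and discrete with $h_0^{-1}(C)$ nowhere dense. There is a continuous function $h$ with $|h-h_0|\leq1/2$ such that $h^{-1}(C)$ is negligible, and such that near each point outside $h^{-1}(C)$ we have $h=h_0\circ\phi$ for some diffeomorphism $\phi$ of $M$.
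\end{lemma}

\begin{proof}
Surround the points of $C$ by disjoint closed intervals of radius at most $1/4$. We modify $h_0$ separately over each interval, so we may assume that $C=\{0\}$ and that the radius is $\epsilon_0$. Let $V_0=\{|h_0|<\epsilon_0\}$, and cover $\overline{V_0}$ by finitely many compact sets $A$, each contained in a chart. Choose linear functionals $\xi_{ji}$ on $\R^n$, for $1\leq i,j\leq n$, any $n$ of which are independent. List the pairs $(A,j)$ in a sequence in which each occurs infinitely often.

Suppose we have constructed $h_{k-1}$, the composition of $h_0$ with a diffeomorphism, and $V_{k-1}=\{|h_{k-1}|<\epsilon_{k-1}\}$. Let $(A,j)$ be the $k$th pair. Take a cubical grid in the coordinates $\xi_{j1},\dots,\xi_{jn}$, so fine that the finitely many closed cubes meeting $A\cap h_{k-1}^{-1}(0)$ lie in the chart and in $V_{k-1}$. Choose an open set $O_k\subset\R$ of measure less than $2^{-k}$ containing the coordinates of their vertices, and put $W_k=\bigcup_i\xi_{ji}^{-1}(O_k)$.

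For each of these cubes $Q$, the set $Q\setminus W_k$ is a compact subset of $\intr Q$. Since $h_{k-1}^{-1}(0)$ is nowhere dense, some diffeomorphism compactly supported in $\intr Q$ carries $Q\setminus W_k$ into a ball on which $h_{k-1}\neq0$. Let $\phi_k$ be the product of these diffeomorphisms, and let $h_k=h_{k-1}\circ\phi_k$. Then $A\cap h_k^{-1}(0)\subset W_k$. By compactness, we can choose $0<\epsilon_k\leq\epsilon_{k-1}/2$ so that $V_k=\{|h_k|<\epsilon_k\}$ satisfies $A\cap V_k\subset W_k$.

We have $\overline{V_k}\subset V_{k-1}$. For $l>k$, the functions $h_l$ and $h_k$ agree outside $V_k$ and differ by at most $2\epsilon_k$. They therefore converge uniformly to a function $h$ with zero set $K=\bigcap_kV_k$, and near each point outside $K$ the function $h$ equals some $h_k$.

Fix $A$ and $j$. A point $x\in K\cap A$ lies in $W_k$ whenever the $k$th pair is $(A,j)$. Hence, for some $i$, the number $\xi_{ji}(x)$ lies in $\limsup_kO_k$, which has measure zero. A Lipschitz real function has zero derivative almost everywhere on the preimage of a set of measure zero. Thus, for almost every $t\in\gamma^{-1}(K\cap A)$ and for each $j$, there is an $i$ with $\xi_{ji}(\gamma'_t)=0$. These $n$ functionals are independent, so $\gamma'_t=0$.
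\end{proof}

\subsection{Reading position from the development}

Let $F$ be a compact manifold. We consider paths $c=(a,w)$ in $F\times[0,1]$, and call such a path \emph{grounded} if $w_0=w_1=0$. An \emph{isotopy} is a smooth map $\Theta:F\times[0,1]\to F$ such that each $\Theta(\cdot,u)$ is a diffeomorphism and $\Theta(\cdot,0)$ is the identity.

The next lemma provides an isotopy that is small enough to preserve faithfulness approximately, and whose tracks distinguish points. It is essential that no estimate involves the length of $w$.

\begin{lemma}\label{lem:probe}
Let $\eta$ be a faithful form on a compact manifold $F$ of positive dimension. Given $L,\epsilon>0$ and an integer $r\geq0$, there are constants $\delta,\kappa,B>0$, an isotopy $\Theta$, and a vector-valued function $G$ on $F\times[0,1]$ with the following properties.
\begin{enumerate}
\item[(P1)] Let $c^i=(a^i,w^i)$, for $0\leq i\leq j$, be grounded paths, where $j\leq r$. Suppose that $\sum_i\ell(a^i)\leq L$, that $|a^{i-1}_1-a^i_0|<\delta$ for $1\leq i\leq j$, and that
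\[
S_\eta(\Theta\circ c^0)\otimes\dots\otimes S_\eta(\Theta\circ c^j)=1.
\]
Then $|a^0_0-a^j_1|<\epsilon$.
\item[(P2)] Every path $c=(a,w)$ with $w_0=0$ satisfies $\big|\int_{\Theta\circ c}\eta-G(a_0,w_1)\big|\leq B\,\ell(a)$.
\item[(P3)] If $\sup_u|G(x,u)-G(y,u)|\leq\kappa$, then $|x-y|<\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pr:F\times[0,1]\to F$ be the constant isotopy. We first show that, for each $m$,
\begin{equation}\label{eq:gauge}
S^m_\eta(\Theta\circ c)-S^m_\eta(a)\longrightarrow0\qquad\text{as }\Theta\to\pr\text{ in }C^\infty,
\end{equation}
uniformly over grounded paths $c=(a,w)$ with $\ell(a)\leq L$. Work in the tensor algebra truncated at level $m$. Put $\theta=\Theta^*\eta$, and define $P(x,u)$ by $\partial_uP=P\,\theta(\partial_u)$ and $P(x,0)=1$. The running signature $S_t$ of $\Theta\circ c$ solves $S'=S\,\theta(c')$. Hence $Y_t=S_tP(c_t)^{-1}$ solves
\[
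Y'=Y\,\Xi(c'),\qquad\text{where }\Xi=(P\theta-dP)P^{-1}.
\]
By construction $\Xi(\partial_u)=0$. As $\Theta\to\pr$, we have $P\to1$ in $C^1$, so $\Xi\to\pr^*\eta$ uniformly. Both forms annihilate $\partial_u$, and therefore $|\Xi(c')-\eta(a')|\leq o(1)|a'|$. Gronwall's inequality gives $Y_1-S^m_\eta(a)\to0$, uniformly for $\ell(a)\leq L$. Since $c$ is grounded, $Y_0=1$ and $Y_1=S_1$. This proves \eqref{eq:gauge}.

Next, there are $\delta>0$ and a neighborhood $\cU$ of $\pr$ such that (P1) holds for every isotopy in $\cU$. If not, take a sequence of counterexamples with $\delta\to0$ and $\Theta\to\pr$. By \eqref{eq:gauge}, the products $S_\eta(a^0)\otimes\dots\otimes S_\eta(a^j)$ tend to $1$ at every level. Parametrize each $a^i$ at constant speed, and pass to a subsequence along which $j$ is constant and each $a^i$ converges uniformly. The limits concatenate to a null path whose endpoints are at least $\epsilon$ apart. This contradicts the faithfulness of $\eta$.

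Now choose finitely many vector fields $X_i$ on $F$ with no common zero, each with support of diameter less than $\delta$. Choose nonzero bump functions $b_i\geq0$ whose supports are disjoint intervals in $(0,1)$. For $u$ in the support of $b_i$, let $\Theta(\cdot,u)$ be the flow of $X_i$ for time $b_i(u)$. For all other $u$, let it be the identity. After scaling down the $b_i$, we have $\Theta\in\cU$. Define
\[
G(x,u)=\int_0^u\theta_{(x,v)}(\partial_u)\,dv .
\]
The form $\theta-dG$ annihilates $\partial_u$, so its integral along $c$ is $O(\ell(a))$. If $w_0=0$, then $\int_cdG=G(a_1,w_1)=G(a_0,w_1)+O(\ell(a))$. This gives (P2).

Finally, suppose $|x-y|\geq\delta$, and choose $i$ with $X_i(x)\neq0$. Then $X_i(y)=0$, so $G(y,\cdot)$ is constant on the support of $b_i$. If $G(x,\cdot)$ were also constant there, then $\eta(X_i)$ would vanish along a short flow line from $x$. That flow line would be a null path which is not a loop. So the continuous function $\sup_u|G(x,u)-G(y,u)|$ is positive on the compact set $\{|x-y|\geq\delta\}$, and (P3) holds for small $\kappa$.
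\end{proof}

\subsection{Construction of the forms}\label{ssec:construction}

If $n=1$, each component of $M$ is $\R$ or $\R/\Z$, and $dx$ is faithful by Lemma~\ref{lem:null}(b). Let $n\geq2$, and assume Theorem~\ref{thm:main} in dimension $n-1$.

Take a proper Morse function $h_0$ on $M$, and let $C$ be the union of $\Z$ with its set of critical values. Lemma~\ref{lem:crumple} gives a proper continuous function $h$ for which $K=h^{-1}(C)$ is negligible, and which is a smooth submersion off $K$. Let $I$ be a component of $\R\setminus C$ for which $U=h^{-1}(I)$ is nonempty. Ehresmann's theorem provides a diffeomorphism
\[
(\pi_0,h):U\to F\times I,
\]
where $F$ is a compact $(n-1)$-manifold. Fix a faithful form $\eta\in\Omega^1(F;\R^{n-1})$. Exhaust $I$ by compact intervals
\[
J_0\subset\tilde J_1\subset J_1\subset\tilde J_2\subset J_2\subset\cdots,
\]
each contained in the interior of the next. For $k\geq1$, we obtain $\pi_k$ from $\pi_{k-1}$ as follows.

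\begin{enumerate}
\item Let $\lambda_k>0$ bound $\|d\pi_{k-1}\|$ on the compact set $h^{-1}(J_k)$. Let $d_k>0$ be the distance from $h^{-1}(\tilde J_k)$ to $M\setminus h^{-1}(\intr J_k)$, and put $r_k=\lceil k/d_k\rceil$.
\item Apply Lemma~\ref{lem:probe} with $L=k\lambda_k$, $\epsilon=1/k$ and $r=r_k$, to obtain $\delta_k,\kappa_k,B_k,\Theta_k,G_k$.
\item Choose an integer $R_k\geq2B_kk\lambda_k/\kappa_k$. In each of the two components of $(\intr\tilde J_k)\setminus J_{k-1}$, choose $r_k+R_k$ disjoint nondegenerate compact intervals. We call these \emph{bands}. The \emph{inner} endpoint of a band is the one closer to $J_{k-1}$, and the other is its \emph{outer} endpoint.
\item Choose a smooth function $w_k:I\to[0,1]$ that vanishes outside the interiors of the bands and attains the value $1$ in every band. Set
\[
\pi_k(x)=\Theta_k\big(\pi_{k-1}(x),\,w_k(h(x))\big).
\]
\end{enumerate}

Each $(\pi_k,h)$ is a diffeomorphism onto $F\times I$, and $\pi_k=\pi_{k-1}$ on $h^{-1}(J_{k-1})$. We therefore obtain a diffeomorphism $(\pi,h):U\to F\times I$ with $\pi=\pi_k$ on $h^{-1}(J_k)$. Doing this for every $I$ defines an $\R^n$-valued form $(dh,\pi^*\eta)$ on $M\setminus K$.

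To extend it across $K$, take a locally finite partition of unity $(\chi_i)$ on $\R\setminus C$ with compact supports. Each $\chi_i(h)\,(dh,\pi^*\eta)$ is a smooth compactly supported form on $M$. Choose $\epsilon_i\in(0,1]$ so small that the sum of these forms with weights $\epsilon_i$ converges in $C^\infty$. With $\rho=\sum_i\epsilon_i\chi_i$, we obtain the smooth form
\begin{equation}\label{eq:omega}
\omega=\rho(h)\,(dh,\pi^*\eta)\ \text{ on }M\setminus K,\qquad\omega=0\ \text{ on }K.
\end{equation}
The function $H(s)=\int_0^s\rho$ is continuous and strictly increasing. Termwise differentiation shows that $H\circ h$ is smooth, and that the first component of $\omega$ is $d(H\circ h)$.

\subsection{Faithfulness}

Let $\gamma$ be null for the form \eqref{eq:omega}. Translate its development $D$ so that the first coordinate of $D_t$ is $H(h(\gamma_t))$. By Theorem~\ref{thm:HL}, we have $D=\psi\circ\tau$ for a surjective loop $\tau$ in a real tree $\cT$, which we root at $o=\tau_0=\tau_1$. The first coordinate of $\psi$ gives a continuous \emph{height} $\bar h:\cT\to\R$ with $h(\gamma_t)=\bar h(\tau_t)$.

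\begin{lemma}\label{lem:cancel}
Let $\gamma^0,\dots,\gamma^j$ be subpaths of $\gamma$, possibly reversed, that lie in the same set $U=h^{-1}(I)$. If the corresponding subpaths of $\tau$ concatenate to a loop, then
\[
S_\eta(\pi\circ\gamma^0)\otimes\dots\otimes S_\eta(\pi\circ\gamma^j)=1.
\]
In particular, if $\gamma([s,t])\subset U$ and $\tau_s=\tau_t$, then $\gamma_s=\gamma_t$.
\end{lemma}

\begin{proof}
The corresponding subpaths of $D$ concatenate to a tree-like path in $H(I)\times\R^{n-1}$. On this open set, the form $\zeta=(dy_2,\dots,dy_n)/\rho(H^{-1}(y_1))$ is smooth, and $\zeta(D')=\eta((\pi\circ\gamma)')$ along each piece. The first claim follows from Lemma~\ref{lem:null}(a). For the second, faithfulness of $\eta$ gives $\pi(\gamma_s)=\pi(\gamma_t)$, and we also have $h(\gamma_s)=h(\gamma_t)$.
\end{proof}

A null path may meet $K$ infinitely often, and its tree may branch densely. To handle this, we cut out the parts near $K$ along a controlled number of intervals, and show that each cut creates only a small jump.

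\begin{proposition}\label{prop:offK}
If $\gamma$ is null and $\gamma_0\notin K$, then $\gamma_0=\gamma_1$.
\end{proposition}

\begin{proof}
Let $I$ be the component of $\R\setminus C$ containing $h(\gamma_0)=h(\gamma_1)$. Take any $k\geq\ell(\gamma)$ with $h(\gamma_0)\in J_{k-1}$. It suffices to prove that
\begin{equation}\label{eq:goal}
|\pi(\gamma_0)-\pi(\gamma_1)|<1/k .
\end{equation}
Let $Z=\{z\in\cT:\bar h(z)\notin\intr J_k\}$. If $Z$ is empty, Lemma~\ref{lem:cancel} applies, so assume it is not. Whenever $\tau_t\notin Z$, put
\[
a_t=\pi_{k-1}(\gamma_t),\qquad c_t=\big(a_t,\,w_k(h(\gamma_t))\big).
\]
At these times $\pi(\gamma_t)=\Theta_k(c_t)$, and $|a'|\leq\lambda_k|\gamma'|$ almost everywhere.

\medskip\noindent\textbf{Step 1: choosing two bands.}
For $z\in Z$, let $v(z)$ be the first point of $[o,z]$ whose height lies in $\partial\tilde J_k$. Call these points \emph{exits}. The sets $\cT_v$ for distinct exits $v$ are disjoint. Within each of them, $\tau$ travels from $v$ to $Z$, and meanwhile $\gamma$ covers length at least $d_k$. So there are at most $r_k$ exits. Call a point a \emph{fork} if it is the last common point of the arcs from $o$ to two distinct exits. There are fewer than $r_k$ forks.

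On each side of $J_{k-1}$, at least $R_k$ of the bands of stage $k$ contain the height of no fork. The bands are disjoint and $\ell(\gamma)\leq k$. We may therefore choose on each side a band $A$, containing the height of no fork, with
\begin{equation}\label{eq:short}
\int_{\{t\,:\,h(\gamma_t)\in A\}}|\gamma'_t|\,dt\leq\frac{k}{R_k}.
\end{equation}

\medskip\noindent\textbf{Step 2: cutting the path.}
For an exit $v$, let $q$ be the first point of $[o,v]$ whose height is the outer endpoint of a chosen band. Let $p$ be the last point before $q$ whose height is the inner endpoint of the same band. We call $[p,q]$ the \emph{gate} of $v$. The height maps the gate onto that band, so the gate contains no fork.

Consequently, any arc from $o$ to an exit that contains $p$ also contains $q$, and has the same gate. It follows that the sets $\cT_p$ for distinct gates are disjoint. They cover $Z$. Moreover
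\begin{equation}\label{eq:gate}
Z\cap\cT_p\subset\cT_q,
\end{equation}
because the heights on $[o,p]$ lie in $\intr\tilde J_k$, so that $p\in[o,v(z)]$ for every $z\in Z\cap\cT_p$.

For all gates, consider the components $(s^-,t^+)$ of $\tau^{-1}(\cT_p\setminus\{p\})$ on which $\tau$ meets $Z$. These intervals are disjoint, and $\tau_{s^-}=\tau_{t^+}=p$. On each of them $\gamma$ has length at least $d_k$, so there are at most $r_k$ in total. In each interval, let $s$ and $t$ be the first and last times at which $\tau$ equals $q$. By \eqref{eq:gate}, every visit to $Z$ during $(s^-,t^+)$ occurs in $(s,t)$.

Delete all the intervals $(s,t)$. At most $r_k+1$ subpaths remain. On them $\tau$ avoids $Z$, and their images in $\cT$ concatenate to a loop. The corresponding pieces of $c$ are grounded, since $w_k$ vanishes on $J_{k-1}$ and at the endpoints of the bands. Their first components have total length at most $k\lambda_k$. By Lemma~\ref{lem:cancel}, the product of the signatures of their images under $\Theta_k$ is $1$. Thus (P1) gives \eqref{eq:goal}, provided that $|a_s-a_t|<\delta_k$ for each deleted interval.

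\medskip\noindent\textbf{Step 3: bounding the jumps.}
Fix a deleted interval $(s,t)\subset(s^-,t^+)$, with gate $E=[p,q]$. Given $u\in[0,1]$, choose $e\in E$ with $w_k(\bar h(e))=u$. On $[t,t^+]$, the path $\tau$ runs from $q$ to $p$ and avoids $Z$, so it reaches $e$ at some time $t_e\in[t,t^+]$.

By Lemma~\ref{lem:cancel}, on each excursion of $\tau|_{[t,t_e]}$ from $E$ the path $\gamma$ is a loop along which $\pi^*\eta$ has integral zero. Freeze $\gamma|_{[t,t_e]}$ on these excursions. This changes neither its endpoints nor the integral of $\pi^*\eta$, and the frozen path has length at most $k/R_k$ by \eqref{eq:short}. Applying (P2) to the corresponding frozen piece of $c$ gives
\[
\left|\int_t^{t_e}\pi^*\eta(\gamma')-G_k(a_t,u)\right|\leq\frac{B_k\lambda_kk}{R_k}\leq\frac{\kappa_k}{2}.
\]
The same argument, run backwards from $s$, gives $s_e\in[s^-,s]$ with $\tau_{s_e}=e$ and
\[
\left|\int_s^{s_e}\pi^*\eta(\gamma')-G_k(a_s,u)\right|\leq\frac{\kappa_k}{2}.
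\]
The two oriented subpaths both run from $q$ to $e$ in $\cT$. The two integrals are therefore equal, by the first level of Lemma~\ref{lem:cancel}. Hence $|G_k(a_s,u)-G_k(a_t,u)|\leq\kappa_k$ for every $u$, and (P3) gives $|a_s-a_t|<\delta_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Lemma~\ref{lem:null}(c). By Lemma~\ref{lem:null}(b) and Proposition~\ref{prop:offK}, it remains to show that a null path with $\gamma_0\in K$ is a loop.

Let $E$ be the component of $\bar h^{-1}(C)$ containing $o$. Let $(s,t)$ be an excursion from $E$, put $v=\tau_s=\tau_t$, and fix $r\in(s,t)$. The arc $[v,\tau_r]$ meets $E$ only at $v$. Since $E$ is a component, this arc contains points $v_j\to v$ with $\bar h(v_j)\notin C$. Choose $s_j\in[s,r]$ and $t_j\in[r,t]$ with $\tau_{s_j}=\tau_{t_j}=v_j$. The path $\gamma|_{[s_j,t_j]}$ is null and starts outside $K$, so $\gamma_{s_j}=\gamma_{t_j}$ by Proposition~\ref{prop:offK}. Since $\tau$ avoids $v$ on $(s,t)$, we have $s_j\to s$ and $t_j\to t$. Thus $\gamma_s=\gamma_t$.

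We may therefore freeze $\gamma$ on all excursions from $E$. The result is a Lipschitz path from $\gamma_0$ to $\gamma_1$ inside the negligible set $K$, so it is constant.
\end{proof}

\subsection{Topological considerations}

Our forms vanish to infinite order on $K$. Topology does obstruct more rigid choices: for instance, $\R P^2$ has a faithful pair of smooth forms but no faithful pair of analytic forms.

\begin{proposition}\label{prop:analytic}
A connected real-analytic $n$-manifold that has a faithful real-analytic form $\omega$ with $n$ components is orientable.
\end{proposition}

\begin{proof}
We may assume $n\geq2$. By Lemma~\ref{lem:null}(c), the form $\Delta=\omega_1\wedge\dots\wedge\omega_n$ is not identically zero. Its zero set therefore has a locally finite stratification by submanifolds of positive codimension. If $\Delta$ changes sign across no stratum of codimension one, it orients $M$ outside a closed stratified set of codimension at least two, and $M$ is orientable.

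Suppose instead that $\Delta$ changes sign across a piece of hypersurface $\Sigma$. The restriction of $\omega$ to $\Sigma$ is faithful. By Lemma~\ref{lem:null}(c), some $n-1$ of its components are independent on $T_x\Sigma$ for some $x\in\Sigma$. Near $x$, their common kernel is a line field transverse to $\Sigma$. Along its integral curve through $x$, the remaining component changes sign at $x$. Some short arc of this curve thus develops to a loop inside a line. This arc is null and is not a loop, which is a contradiction.
\end{proof}

\section{Exact forms and initial points}\label{sec:variants}

In this section, we prove Theorem~\ref{thm:variants}. Both parts use the fact that paths of finite length do not detect failures of injectivity on a negligible set.

\subsection{Maps that are injective off a negligible set}

Call a smooth map $f:M\to\R^N$ \emph{countably invertible} if there is a sequence of smooth maps $\sigma_j:\R^N\to M$ such that the closed sets $\Sigma_j=\{x:\sigma_j(f(x))=x\}$ cover $M$. An immersion has local left inverses with values in a chart, and these can be extended to $\R^N$ using a cutoff. So $f$ is countably invertible whenever $M$ is a finite union of submanifolds on each of which $f$ is an immersion.

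\begin{lemma}\label{lem:almost}
Let $f:M\to\R^N$ be countably invertible. Suppose $Z\subset\R^N$ is a Borel set such that $f^{-1}(Z)$ is negligible and $f$ is injective outside $f^{-1}(Z)$. Then $df$ is faithful.
\end{lemma}

\begin{proof}
Let $\gamma$ be null, so that $X=f\circ\gamma$ is tree-like. By Lemma~\ref{lem:null}(a), we have $\int_0^1\varphi(X_t)X'_t\,dt=0$ for every smooth function $\varphi$. The pushforward of the vector measure $X'_t\,dt$ under $X$ is therefore zero, and the identity holds for all bounded Borel $\varphi$.

The sets $Y_j=f(\Sigma_j)\setminus\big(Z\cup\bigcup_{i<j}f(\Sigma_i)\big)$ are disjoint and Borel. On $A_j=X^{-1}(Y_j)$, injectivity gives $\gamma=\sigma_j\circ X$. Hence $\gamma'=d\sigma_j(X)X'$ almost everywhere on $A_j$, and so $\int_{A_j}\gamma'=0$ in the ambient Euclidean space. Outside $\bigcup_jA_j$, the path lies in $f^{-1}(Z)$, and $\gamma'=0$ almost everywhere there. Summing over $j$ gives $\gamma_1=\gamma_0$.
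\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}(a)]
Choose $g:M\to\R^n$ transverse to the Thom--Boardman strata (\citealp{Boardman}; \citealp[Chapter VI]{GG}). The strata with symbols of length $n+1$ partition $M$ into finitely many submanifolds. A symbol with $n+1$ positive entries has codimension greater than $n$, so every nonempty stratum has a symbol ending in $0$, and $g$ restricts to an immersion on it. Thus $g$ is countably invertible. Let $\sigma_j$ and $\Sigma_j$ be the associated maps and sets.

If $E\subset M$ is compact and negligible, then $g^{-1}(g(E))$ is negligible. To see this, let $\gamma\in PM$, fix $i$ and $j$, and let $A$ be the set of times at which $\gamma_t\in\Sigma_i$ and $g(\gamma_t)\in g(E\cap\Sigma_j)$. On $A$, the Lipschitz path $\beta=\sigma_j\circ g\circ\gamma$ lies in $E$, and $\gamma=\sigma_i\circ g\circ\beta$. So $\beta'$, and hence $\gamma'$, vanishes almost everywhere on $A$.

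Apply Lemma~\ref{lem:crumple} to $|x|^2$ on $\R^n$ with $C=\{1\}$. The set $\{h<1\}$ is a bounded neighborhood of the origin with negligible boundary. Scaled and translated copies of it, placed in charts, give a countable base $(U_i)$ of $M$ consisting of relatively compact sets with negligible boundaries. Put $Z=\bigcup_ig(\partial U_i)$. By the previous paragraph, $g^{-1}(Z)$ is negligible.

Choose smooth functions $\rho_i:\R^n\to[0,1]$ that vanish to infinite order on $g(\partial U_i)$ and are positive elsewhere. Define
\[
u=\sum_{i\geq1}\epsilon_i\,\mathbf 1_{U_i}\cdot(\rho_1\cdots\rho_i)\circ g .
\]
Each term is smooth and compactly supported. We choose $0<\epsilon_{i+1}\leq\epsilon_i/3$ so that the series converges in $C^\infty$. Suppose that $x\neq y$ and $g(x)=g(y)=z\notin Z$. Let $i$ be the first index for which $U_i$ contains exactly one of $x$ and $y$. Then
\[
|u(x)-u(y)|\geq\Big(\epsilon_i-\sum_{j>i}\epsilon_j\Big)\rho_1(z)\cdots\rho_i(z)>0 .
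\]
Lemma~\ref{lem:almost}, applied to $f=(g,u)$ and $Z\times\R$, shows that $df$ is faithful.

Now let $M$ be compact, and suppose $f:M\to\R^n$ has $df$ faithful. By Lemma~\ref{lem:null}(c), the image of $(f_1,\dots,f_{n-1})$ has nonempty interior. By Sard's theorem, this map has a nonempty regular fiber, which contains an embedded circle. The map $f$ sends this circle into a line, so it takes equal values at two distinct points of the circle. An arc between them is null and is not a loop, which is a contradiction.
\end{proof}

\subsection{Recovering the initial point}

Here and in Section~\ref{sec:series}, we use a standard dimension count, recorded as Lemma~\ref{lem:avoid} in Appendix~\ref{apx:generic}.

\begin{lemma}\label{lem:chords}
For a generic $f:M\to\R^{2n}$, the form $df$ is faithful, and $f(x)-f(y)$ is nonconstant along every nonconstant continuous path in $\{(x,y)\in M\times M:x\neq y\}$.
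\end{lemma}

\begin{proof}
A generic $f$ is an immersion with transverse double points \citep[Chapters II and III]{GG}. These form a countable set, so $df$ is faithful by Lemma~\ref{lem:almost}.

Fix a countable atlas, and let $k=2n+1$. Choose $k$ hypersurfaces, each given by setting one coordinate of a chart equal to a rational number. The tuples of $2k$ distinct points $x_1,y_1,\dots,x_k,y_k$, with $x_i$ on the $i$th hypersurface, form a manifold of dimension $(2n-1)k=4n^2-1$. Equality of all the differences $f(x_i)-f(y_i)$ imposes $2n(k-1)=4n^2$ independent linear conditions on $f$. By Lemma~\ref{lem:avoid}, a generic $f$ admits no such tuple, for any of the countably many choices of hypersurfaces.

Suppose that $f(x_t)-f(y_t)$ is constant along a nonconstant continuous path off the diagonal. Pass to a nonconstant subpath on which $x_t$ and $y_t$ stay in disjoint open sets, each contained in a chart and each mapped injectively by $f$. Then $x_s=x_t$ if and only if $y_s=y_t$. In particular $x_t$ is nonconstant, so one of its coordinates takes $k$ distinct rational values. The corresponding times give an excluded tuple.
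\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}(b)]
Let $f$ be as in Lemma~\ref{lem:chords}, and suppose $S_{df}(\alpha)=S_{df}(\beta)$. If $\alpha_0=\beta_0$, then $\alpha\sim\beta$, so assume $\alpha_0\neq\beta_0$. By Theorem~\ref{thm:HL}, the two developments factor as $\psi\circ\tau$ and $\psi\circ\tilde\tau$, where $\tau$ and $\tilde\tau$ are paths in one tree with the same endpoints. As in Lemma~\ref{lem:null}(b), faithfulness gives continuous factorizations $\alpha=\bar\alpha\circ\tau$ and $\beta=\bar\beta\circ\tilde\tau$.

Both $\bar\alpha$ and $\bar\beta$ are defined on the arc $E=[\tau_0,\tau_1]$, and $f\circ\bar\alpha-f\circ\bar\beta$ is constant there. The pair $(\bar\alpha,\bar\beta)|_E$ starts off the diagonal. If it were nonconstant, it would have a nonconstant initial piece off the diagonal, contrary to Lemma~\ref{lem:chords}. So $\alpha$ and $\beta$ factor through loops in the tree obtained by collapsing $E$ to a point, and both are tree-like.

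For the lower bound, let $N<2n$. The form $\pr_1^*\omega-\pr_2^*\omega$ on the complement of the diagonal in $M\times M$ has constant rank less than $2n$ on some open set. Take a short regular curve $(\alpha,\beta)$ tangent to its kernel. Then $\alpha$ and $\beta$ have the same development and different initial points, and at least one of them is not a loop.
\end{proof}

\section{Discrete time series}\label{sec:series}

In this section, we prove Theorem~\ref{thm:series}. We show that changing $\omega$ near any short piece of a geodesic moves the truncated signature in every possible direction, and then count dimensions.

Let $G_m$ be the free $m$-step nilpotent group, whose Lie algebra $\fg_m$ has generators $e_1,\dots,e_N$. For an integrable \emph{control} $u:[0,1]\to\R^N$, let $g_t\in G_m$ solve $g'=gu$ with $g_0=1$. When $u=\omega(\gamma')$, we have $g_1=S^m_\omega(\gamma)$. The derivative of $g_1$ in the direction $v$, translated on the right to the identity, is
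\begin{equation}\label{eq:variation}
\int_0^1\Ad_{g_t}v_t\,dt .
\end{equation}
Call $u$ \emph{nonsingular} on an interval $A$ if the vectors $\Ad_{g_t}e_i$, for $t\in A$ and $1\leq i\leq N$, span $\fg_m$. This depends only on $u|_A$. When it holds, smooth variations $v$ compactly supported in $\intr A$ produce every element of $\fg_m$ in \eqref{eq:variation}.

\begin{lemma}\label{lem:nonsingular}
For a generic $\omega$, the control of every nonconstant geodesic is nonsingular on every nondegenerate interval, at every level $m$.
\end{lemma}

\begin{proof}
Fix $m$. Let $Z_k$ be the set of $k$-jets of controls at $0$ for which the derivatives at $0$ of the curves $\Ad_{g_t}e_i$, up to order $k$, do not span $\fg_m$. This is a real algebraic set, and $Z_l$ projects into $Z_k$ for $l\geq k$. We claim that its codimension tends to infinity.

Some control is nonsingular on $[0,1]$. Indeed, the vectors $\Ad_ge_i$ with $g\in G_m$ span an ideal containing the generators, and by Chow's theorem $g_t$ can visit any finite subset of $G_m$. Nonsingularity is an open condition in $L^1$, and polynomials with a prescribed $k$-jet at $0$ are dense in $L^1$. So every $k$-jet belongs to a nonsingular polynomial control. For that control, $\Ad_{g_t}e_i$ is polynomial in $t$, and hence its $l$-jet lies outside $Z_l$ for large $l$.

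Apply this to one point in each irreducible component of $Z_k$. For large $l$, the set $Z_l$ meets the preimage of each component in a proper algebraic subset. These preimages are irreducible, so the codimension strictly increases. This proves the claim.

Choose $k$ so that $Z_k$ has codimension greater than $2n$, and write $Z_k$ as a finite union of submanifolds. For a nonzero $v\in TM$, let $\Phi(\omega,v)$ be the $k$-jet at $0$ of the control of the geodesic with initial velocity $v$. This map is linear and surjective in $\omega$, because the geodesic is an embedding near $0$. By Lemma~\ref{lem:avoid}, for a generic $\omega$ it never takes a value in $Z_k$. Now intersect these residual sets over $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
A polygon with $T$ edges is specified by its initial point and the initial velocities of its edges. These data form a manifold $\cP_T$ of dimension $n(T+1)$. Polygons with fewer edges can be subdivided.

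(a) Fix $T$ and $m$ with $d_{N,m}>2n(T+1)$, and consider the $G_m$-valued maps
\[
\Phi_1(\omega,\alpha)=S^m_\omega(\alpha),\qquad\Phi_2(\omega,\alpha,\beta)=S^m_\omega(\alpha)S^m_\omega(\beta)^{-1},\qquad\alpha,\beta\in\cP_T .
\]
Let $\omega$ be as in Lemma~\ref{lem:nonsingular}, and let $\alpha$ be injective. Any smooth variation of the control of $\alpha$ that is compactly supported inside one edge comes from a variation of $\omega$. So $\partial_\omega\Phi_1$ is surjective. If the image of $\alpha$ is not contained in that of $\beta$, we can work on an arc that misses $\beta$, and $\partial_\omega\Phi_2$ is surjective too.

By Lemma~\ref{lem:avoid}, a generic $\omega$ has the following two properties for all such $T$ and $m$. No injective polygon in $\cP_T$ has $S^m_\omega=1$. Two injective polygons in $\cP_T$ with the same $S^m_\omega$ have the same image. In the latter case, they differ by a monotone reparametrization. If it were decreasing, then $S^m_\omega(\alpha)$ would equal its own inverse. Since $G_m$ is torsion-free, this would force $S^m_\omega(\alpha)=1$, which we have excluded.

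(b) We show that a null polygon is tree-like. If it reverses direction at a vertex, the two adjacent geodesics overlap. Cancelling the overlap preserves the tree-like equivalence class and lowers the number of edges. We eventually reach either a constant path or a null polygon $\gamma$ with no reversals. In the second case, normal coordinates at the vertices show that $\gamma$ is locally injective. Factor its development through a loop $\tau$ in a tree. A locally injective path in a tree is injective, so there are arbitrarily short intervals $[s,t]$ with $s<t$ and $\tau_s=\tau_t$. For a short enough interval, $\gamma|_{[s,t]}$ is an injective null polygon, which was excluded in (a).

For the lower bound, let $n\geq2$. Consider the polygons in one chart along which the first coordinate has positive derivative, and whose consecutive edges meet in linearly independent directions. They form a nonempty open subset of $\cP_T$. They are injective, and no two are reparametrizations of each other. If $S^m_\omega$ separates them, invariance of domain gives $d_{N,m}\geq n(T+1)$.
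\end{proof}

\section{The path signature kernel for manifolds}\label{sec:kernel}

We now pass from injectivity to kernels, following the argument of \citet{CO} that \citet{LG} used for Lie groups. Let $\gamma^*$ be the shortest constant-speed representative of the class of $\gamma$. It lies in $M$ by Theorem~\ref{thm:HL}. We give $PM/{\sim}$ the metric
\[
d([\alpha],[\beta])=\sup_t|\alpha^*_t-\beta^*_t|+|\ell(\alpha^*)-\ell(\beta^*)|,
\]
which does not involve $\omega$. Let $\widetilde{PM}_x$ be the subspace of classes starting at $x\in M$.

A \emph{tensor normalization} is a continuous injective map $\Lambda$, defined on the square-summable tensor series with constant term $1$, that has bounded image and multiplies level $m$ of $\mathbf t$ by $\lambda(\mathbf t)^m$ for some $\lambda(\mathbf t)>0$. Such maps are constructed in \citet{CO}.

\begin{corollary}\label{cor:kernel}
Let $\omega$ be faithful and let $\cX=\widetilde{PM}_x$. Alternatively, let $\omega$ be locating and let $\cX$ consist of all classes that are not tree-like. Then $\Phi=\Lambda\circ S_\omega$ is a bounded continuous injection on $\cX$, and it is
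\begin{enumerate}
\item \emph{universal}: the functions $\langle\mathbf l,\Phi(\cdot)\rangle$ are dense in $C_b(\cX,\R)$ for the strict topology;
\item \emph{characteristic}: the map $\mu\mapsto\int\Phi\,d\mu$ is injective on finite signed Radon measures on $\cX$.
\end{enumerate}
On every $n$-manifold, this is achieved with $n$ forms in the first case and with $2n$ forms in the second.
\end{corollary}

\begin{proof}
The map $\Phi$ is well defined by Lemma~\ref{lem:null}(a), and injective by hypothesis. A convergent sequence in $\cX$ has representatives that converge uniformly with bounded length. Their signatures converge at each level, and the factorial bound on iterated integrals gives convergence in norm. So $\Phi$ is continuous.

Dilation preserves the shuffle identity. The finite linear combinations of coordinates of $\Phi$ therefore form a subalgebra of $C_b(\cX,\R)$ that contains the constants and separates points. By \citet{Giles}, such an algebra is dense for the strict topology, and the dual of this topology is the space of finite signed Radon measures. This gives both properties. The last statement follows from Theorems~\ref{thm:main} and~\ref{thm:variants}(b).
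\end{proof}

\section{Conclusion}

For paths of finite length, the number of smooth forms needed for an injective signature is the dimension of the manifold, whatever its tangent bundle. Exactness costs one more form on a compact manifold, and recovering the initial point doubles the number. Two questions remain open.

\begin{enumerate}
\item The proof of Theorem~\ref{thm:main} uses finite length both to count exits and to find a band in which the path is short. What is the least number of forms for which the signature is injective on based rough paths?
\item Proposition~\ref{prop:analytic} shows that topology matters for real-analytic forms. Which invariants of $M$ determine the least number of components of a faithful analytic form?
\end{enumerate}

\appendix
\section{A genericity lemma}\label{apx:generic}

Let $E$ be a separable Fr\'echet space, and let $X$ and $Y$ be manifolds. Let $\Phi:E\times X\to Y$ be continuous. Assume that for every finite-dimensional subspace $W\subset E$, the map $(w,x)\mapsto\Phi(e+w,x)$ is smooth on $W\times X$, with first derivative jointly continuous in $(e,w,x)$. The maps used above have this property, since in linear coordinates they are polynomial in the form or function being varied.

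\begin{lemma}\label{lem:avoid}
Let $\Sigma\subset Y$ be an embedded submanifold of codimension greater than $\dim X$. For all $e$ in a residual subset of $E$, there is no $x\in X$ at which $\Phi(e,x)\in\Sigma$ and $\partial_e\Phi(e,x)$ is surjective.
\end{lemma}

\begin{proof}
Suppose $(e_0,x_0)$ satisfies both conditions. Choose a finite-dimensional subspace $W$ on which $\partial_e\Phi(e_0,x_0)$ is surjective. Choose an open neighborhood $\cU\times V$ of $(e_0,x_0)$ on which this remains true, and whose image lies in an open set in which $\Sigma$ is closed. Let $A\subset V$ be a compact neighborhood of $x_0$.

The set of $e\in\cU$ for which $\Phi(e,A)$ meets $\Sigma$ is closed in $\cU$. Its intersection with any translate of $W$ lies in the projection of a manifold of dimension
\[
\dim W+\dim X-\operatorname{codim}\Sigma<\dim W,
\]
and so has measure zero in that translate. The set is therefore nowhere dense. Countably many of the neighborhoods $\cU\times\intr A$ cover all pairs that satisfy both conditions.
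\end{proof}

\end{document}
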